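# Minimax Limits of Online Signal Estimation over First-Order VAR Topologies from Streams with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of JSTIRSO, an online algorithm that tracks a vector autoregressive (VAR) topology while reconstructing missing samples, grows linearly in time at a rate governed by the reconstruction error. This paper studies how small that error, and the associated prediction regret, can be made by any algorithm. The setting is a first-order Gaussian VAR model with $N$ nodes, unit innovations, and coefficient matrices of spectral norm at most $G>1$ and sublinear path length. The power per node is at most $B$, where $B$ is large and $B\le G^N$. Entries are missing independently with probability $q$. If $qG^2>1$, the minimax regret per time step at the worst node is of order
$$\min\{B,(NB)^{1-s}\},\qquad s=\frac{\log(1/q)}{2\log G}.$$
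The bounds match up to a power of $\log B$, and up to constants away from the crossover of the two terms. The lower bound holds for a known, static, sparse and acyclic topology, and extends to reconstruction with any delay. The upper bound rests on a log-determinant inequality for random erasures and is attained by an online, though computationally inefficient, predictor. Finally, when $qG^2>1$, the reconstruction rule of JSTIRSO run with the true coefficients can diverge on a stable model.

## I. Introduction

A causality graph describes how information travels among time series, so it can be used to fill in samples that a sensor network fails to deliver. The same graph also carries the errors made in doing so. An imputed sample enters later predictions, and its error can be amplified for as long as further samples are missing. The extent of this effect limits every method for joint topology identification and signal estimation.

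Building on [2], Zaman, Lopez-Ramos and Beferull-Lozano [1] proposed JSTIRSO, which alternates a proximal update of the VAR coefficients with a node-wise reconstruction step. Their dynamic regret bound [1, Corollary 1] has a term linear in the horizon. Its coefficient depends on a bound $B_{\boldsymbol g}$ on the reconstruction error, which is postulated in their assumption A4. They leave open when the signals can be recovered accurately, and how much would be gained by Kalman filtering or smoothing. This paper addresses both questions in the minimax sense.

Among related works, [3] bounds the joint errors of a filter and a topology estimator under excitation and contraction conditions. Estimation of a static VAR matrix from incomplete data is studied in [4] for spectral norm below one, and in [5] with constants that depend on the transient growth of the system. The viewpoint taken here, of fixing a norm bound and asking for the worst dependence on the dimension, comes from work on identification with complete data [6].

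The closest results concern Kalman filtering with intermittent observations. For an unstable scalar system with coefficient $G$, the mean error is bounded exactly when $qG^2<1$ [7], and the error variance has a power-law tail with the exponent $s$ above. Tails for vector systems are analyzed in [8], [9], and general stability criteria are given in [10], [11]. The stability of predictors that replace missing outputs by their own predictions was studied for periodic sampling in [12]. The present analysis differs as follows:

- Those stability criteria concern one fixed system and its unstable eigenvalues. The hard models constructed here have all eigenvalues equal to zero.
- The upper bounds are uniform over time-varying topologies and explicit in $N$. The factor $N^{1-s}$ has no scalar counterpart. To our knowledge, neither its necessity nor its sufficiency was known.
- The reconstruction error is derived from the model, whereas [1] assumes a bound on it.

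For the first-order Gaussian model of Sec. II, the contributions are:

**C1.** A log-determinant inequality for conditioning on a random set of entries. For $qG^2>1$, it bounds the mean square error (MSE) of the Kalman predictor at every node by a constant times $\min\{B,(NB)^{1-s}\}$.

**C2.** Sparse acyclic topologies on which no estimator improves this bound by more than a power of $\log B$, for large $B\le G^N$. Away from the crossover, the gap is a constant.

**C3.** The resulting minimax growth rate of the prediction regret for unknown topologies with sublinear path length, and the smallest mean-square value of $B_{\boldsymbol g}^2$ up to a factor $\log B$, in the same regime.

**C4.** A threshold for the reconstruction rule of [1] with the true coefficients. For $qG^2<1$ and noiseless samples, it can be tuned to attain the optimal worst-case rate over all $N$ and $B$. For $qG^2>1$, it diverges on some stable model.

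Sec. II formulates the problem. Sec. III bounds the error for a known topology, and Sec. IV constructs the hard topologies. The main theorems are in Sec. V, and Sec. VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. $\mathrm{Diag}(Q)$ keeps only the diagonal of $Q$, $Q_{\mathcal S\mathcal S}$ is a principal submatrix, and $\mathrm{diag}(x)$ has diagonal $x$. The vectors $e_n$ and $\mathbf 1$ are the $n$-th unit vector and the all-ones vector. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, all constants depend only on $q$, $G$ and the noise level $\sigma$.

## II. Model and Problem Formulation

Consider the model of [1] with order one:
$$y[t]=A^{(t)}y[t-1]+u[t],\qquad \tilde y[t]=m[t]\odot(y[t]+\epsilon[t]),\tag{1}$$
for $t=1,\dots,T$, with $y[0]=0$ and deterministic $A^{(t)}\in\mathbb R^{N\times N}$. Here $u[t]\sim\mathcal N(0,I)$ and $\epsilon[t]\sim\mathcal N(0,\sigma^2I)$, with $\sigma\ge0$. Each $m_n[t]$ equals 1 with probability $\rho\in(0,1)$ and 0 with probability $q=1-\rho$. All these variables are independent. Let $\mathcal F_t$ collect the observations and masks up to time $t$, and let $a_n^\top[t]$ be the $n$-th row of $A^{(t)}$.

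The following assumptions define the class of models.

**H1.** *Bounded gain:* $\|A^{(t)}\|\le G$ for all $t$, where $G>1$.

**H2.** *Bounded power:* $\mathbb E\,y_n^2[t]\le B$ for all $n,t$.

**H3.** *Sublinear path length:* $\sum_{t=2}^T\|A^{(t)}-A^{(t-1)}\|\le W[T]$, for a given $W[T]=o(T)$.

H2 is the mean-square form of the bound on the true signal in assumption A1 of [1]. Define
$$\Gamma\triangleq qG^2,\qquad s\triangleq\frac{\log(1/q)}{2\log G}.$$
When $\Gamma>1$ we have $0<s<1$, and we put $\theta\triangleq s/(1-s)$. Then
$$q=G^{-2s},\qquad \Gamma=G^{2(1-s)},\qquad \Gamma^\theta=1/q.\tag{2}$$

An online algorithm issues a prediction $\check y[t]$ based on $\mathcal F_{t-1}$. Its dynamic regret at node $n$, against the true coefficients applied to complete data, is
$$R^{(n)}[T]\triangleq\sum_{t=1}^T\mathbb E\big[(y_n[t]-\check y_n[t])^2-u_n^2[t]\big]=\sum_{t=1}^T\mathbb E\big(a_n^\top[t]y[t-1]-\check y_n[t]\big)^2 .$$
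The problem is to find the minimax growth rate
$$r_{\max}(N,B)\triangleq\limsup_{T\to\infty}\frac1T\ \inf_{\text{algorithms}}\ \sup_{\text{H1–H3}}\ \max_nR^{(n)}[T],$$
and the rate $r_{\rm avg}(N,B)$ obtained by averaging over $n$ instead of maximizing. The algorithms may know $T$ and the parameters of the class.

The reconstruction rule of [1, Sec. IV-A], supplied with the true coefficients, is
$$\check y[t]=A^{(t)}\hat y[t-1],\qquad \hat y_n[t]=(1-U_n[t])\,\check y_n[t]+U_n[t]\,\tilde y_n[t],\tag{3}$$
where $\hat y[0]=0$ and $U_n[t]=\nu\,m_n[t]/(\nu+\mathbf 1^\top m[t])$ for a parameter $\nu>0$. The value $\nu=\infty$ means $U_n[t]=m_n[t]$.

**Remark 1.** The regret in [1] uses a loss built from the algorithm's own reconstructions. It admits no nontrivial lower bound over all algorithms, since returning zero for both the signal and the coefficients makes it vanish. For this reason $R^{(n)}$ is measured on the true signal. The results bear on the bound of [1] through $B_{\boldsymbol g}$, which for order one bounds $\|\hat y[t]-y[t]\|$.

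## III. Signal Estimation with a Known Topology

### A. Theoretical background: Gaussian conditioning

Let $x\sim\mathcal N(0,\Sigma)$ with $J=\Sigma^{-1}\succ0$. For a set $\mathcal S$ of missing indices, let $\Sigma^{\mathcal S}$ be the covariance of $x$ given the entries outside $\mathcal S$. It equals $(J_{\mathcal S\mathcal S})^{-1}$ on $\mathcal S\times\mathcal S$ and is zero elsewhere. By the Cauchy–Schwarz inequality,
$$f^\top\Sigma^{\mathcal S}f=\max\Big\{\frac{(f^\top h)^2}{h^\top Jh}:\ h\ne0\text{ is supported on }\mathcal S\Big\},\tag{4}$$
with value zero if $\mathcal S$ is empty. In particular, $\Sigma\mapsto\Sigma^{\mathcal S}$ is monotone and positively homogeneous.

For $Q,X\succeq0$, let $\mathcal I(Q,X)\triangleq\log\det(I+QX)$. We use three standard properties:
$$\begin{gathered}\mathcal I(Q,X+Y)\le\mathcal I(Q,X)+\mathcal I(Q,Y),\qquad \mathcal I(Q,AXA^\top)=\mathcal I(A^\top QA,X),\\ \mathcal I(Q,I)\le N\log(1+\operatorname{tr}Q/N).\end{gathered}\tag{5}$$

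### B. Error of the Kalman predictor

**Lemma 1.** *Let $\mathcal S$ contain each index independently with probability $q$. For $\Sigma\succ0$, $Q\succeq0$ and $z>0$,*
$$\mathbb E\,\mathcal I(Q,\Sigma^{\mathcal S})\le q\,\mathcal I\big(qQ+\rho\,\mathrm{Diag}(Q),\,\Sigma\big),\tag{6}$$
$$\mathbb E\sum_n\log(1+z\Sigma^{\mathcal S}_{nn})\le\frac q\rho\,\mathcal I(zI,\Sigma).\tag{7}$$

*Proof:* See Appendix A.

For diagonal $Q$, (6) follows from entropy inequalities of Han and Shearer type [13]. That case is not enough to follow a single node, because one time step turns $e_ne_n^\top$ into the non-diagonal matrix $a_na_n^\top$. Inequality (6) gains the full factor $q$ for every $Q$ while preserving its trace.

**Lemma 2.** *Assume H1, H2 and $\Gamma>1$. The Kalman predictor $\mu[t]\triangleq\mathbb E[y[t]\mid\mathcal F_{t-1}]$ satisfies, for all $n$ and $t$,*
$$\mathbb E(y_n[t]-\mu_n[t])^2\le C\min\{B,(NB)^{1-s}\},\qquad \mathbb E\|y[t]-\mu[t]\|^2\le CNB^{1-s}.$$

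*Proof:* First let $\sigma=0$. Let $\Pi_t$ and $\Sigma_t$ be the covariances of $y[t]$ given $\mathcal F_{t-1}$ and $\mathcal F_t$, respectively. They depend only on the masks, and
$$\Pi_1=I,\qquad\Sigma_t=\Pi_t^{\mathcal S_t},\qquad\Pi_{t+1}=A^{(t+1)}\Sigma_tA^{(t+1)\top}+I,$$
where the missing set $\mathcal S_t$ is independent of $\Pi_t$.

Let $\psi_t(z)$ be the supremum of $N^{-1}\mathbb E\,\mathcal I(Q,\Pi_t)$ over deterministic $Q\succeq0$ with $\operatorname{tr}Q\le Nz$. Since $\operatorname{tr}(A^\top QA)\le G^2\operatorname{tr}Q$ under H1, (5) and (6) give
$$\psi_1(z)\le\log(1+z),\qquad\psi_{t+1}(z)\le\log(1+z)+q\,\psi_t(G^2z).$$
With $x_k=G^{2k}z$, iterating and using (2) yields
$$\psi_t(z)\le\sum_{k\ge0}q^k\log(1+x_k)=z^s\sum_{k\ge0}x_k^{-s}\log(1+x_k).$$
The last summand is at most $\min\{x_k^{1-s},(2/s)x_k^{-s/2}\}$. As $(x_k)$ is geometric, the sum is bounded uniformly in $z$. Hence
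$$\mathbb E\,\mathcal I(Q,\Pi_t)\le CN^{1-s}(\operatorname{tr}Q)^s.\tag{8}$$

By H2, the diagonal entries of $\Pi_t$ and $\Sigma_t$ lie in $[0,B]$, and $x\le B\log_2(1+x/B)$ on this interval. Taking $Q=e_ne_n^\top/B$ in (8) proves the first claim. Combining (7) for $z=1/B$ with (8) for $Q=I/B$ gives $\mathbb E\operatorname{tr}\Sigma_t\le CNB^{1-s}$. The second claim follows from $\operatorname{tr}\Pi_{t+1}\le N+G^2\operatorname{tr}\Sigma_t$.

Now let $\sigma>0$. The stacked vector $(y[1],\dots,y[t])$ has covariance $\Xi=(I-\mathcal A)^{-1}(I-\mathcal A)^{-\top}$, where $\mathcal A$ is block subdiagonal with $\|\mathcal A\|\le G$. Thus $\Xi\succeq(1+G)^{-2}I$, and
$$\Xi+\sigma^2I\preceq\big(1+\sigma^2(1+G)^2\big)\,\Xi .$$
Fix the masks and condition on the entries observed before time $t$. By monotonicity, the noise increases the prediction error covariance by at most this constant factor. ∎

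**Remark 2.** The proof of (8) does not use H2. By Markov's inequality, even in an explosive model satisfying H1 with $\Gamma>1$, the conditional error variance at a given node exceeds $x$ with probability at most $CN^{1-s}x^{-s}$.

## IV. Deriving Hard Topologies

Throughout this section $\Gamma>1$, the topology is static, and the samples are noiseless.

### A. Layered networks

A *layered network* of size $n$ is an $n\times n$ matrix $A$ with $\|A\|\le G$ whose nodes have depths $d(i)\in\{0,\dots,n-1\}$, such that $A_{ij}\ne0$ only if $d(j)=d(i)+1$. Exactly one node $o$, the *output*, has depth zero. All networks built below have out-degree at most two.

For $t\ge n$, the variables $x_i=y_i[t-d(i)]$ satisfy $x=Ax+w$ with $w\sim\mathcal N(0,I)$. Different values of $t$ involve disjoint innovations and masks. Therefore, conditioning $x$ on the entire observed record, past and future, is the same as conditioning on its own observed entries. At earlier times the variances are no larger than those of $x$, so H2 can be checked on $x$.

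Let $V$ be the conditional variance of $x_o$, which is a function of the masks. Call a vector $h$ *hidden* if it vanishes at all observed nodes, and call $\|(I-A)h\|^2$ its *energy*. By (4), $V\ge v$ if and only if some hidden $h$ has $h_o=1$ and energy at most $1/v$.

### B. Amplifying the uncertainty

The first construction uses the second-moment method for percolation on trees [14].

**Lemma 3.** *There is a constant $p>0$ with the following property. Suppose a layered network has size $n$, output variance $b$, and $\mathbb P(V\ge v)\ge q/2$. For every $k\ge1$, copies of it can be joined by new nodes of variance at most $CG^{2k}b$ into a layered network of size at most $Cq^{-k}n$ with*
$$\mathbb P(V\ge q\Gamma^kv/4)\ge p.$$

*Proof:* For $0\le j\le k$, let $n_j$ be the least power of two not smaller than $\min\{q^{-2j},q^{-(j+k)/2}\}$. Then $n_0=1$, $n_j$ divides $n_{j+1}$, and
$$\sum_jn_j\le Cq^{-k},\qquad \sum_j\frac1{n_jq^j}\le\sum_j\big(q^j+q^{(k-j)/2}\big)\le C.\tag{9}$$

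Form a tree with $n_j$ nodes at depth $j$. Each node at depth $j<k$ has its own $n_{j+1}/n_j$ inputs at depth $j+1$, all with weight $G\sqrt{n_j/n_{j+1}}$. The leaves are the outputs of $n_k$ disjoint copies of the given network. The new rows have norm $G$, and their supports are disjoint from each other and from those of the old rows. So the gain is at most $G$. The variances in the tree satisfy $b_j=G^2b_{j+1}+1$ with $b_k=b\ge1$. This proves the size and variance bounds.

Let $\pi\ge q/2$ be the probability that a copy has $V\ge v$. Call a leaf *open* if its copy has $V\ge v$ and the $k$ new nodes on its path to the root are missing. The number $M$ of open leaves has mean $n_kq^k\pi$. At most $n_k^2/n_j$ ordered pairs of paths first meet at depth $j<k$, and both leaves of such a pair are open with probability $\pi^2q^{2k-j-1}$. By (9),
$$\frac{\mathbb EM^2}{(\mathbb EM)^2}\le\frac1{n_kq^k\pi}+\sum_{j<k}\frac1{n_jq^{j+1}}\le C.$$
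The Paley–Zygmund inequality gives $\mathbb P(M\ge\mathbb EM/2)\ge p$ for a constant $p>0$.

In each copy with an open leaf, take a hidden vector with output 1 and energy at most $1/v$. Take zero in the other copies, and extend to the new nodes by $h_i=(Ah)_i$. The result is hidden, has energy at most $M/v$, and has $h_o=MG^k/\sqrt{n_k}$. So the new network has $V\ge vMG^{2k}/n_k$, which is at least $q\Gamma^kv/4$ when $M\ge\mathbb EM/2$. ∎

### C. Removing the excess power

A tree multiplies the uncertainty by about $\Gamma^k$, but it multiplies the power by about $G^{2k}$. Under H2, this alone gives an MSE of order $B^{1-s}$. The next construction uses the outputs of other networks as one-time pads. They are added to a growing signal to conceal it, and are cancelled one step later, so their power does not reach the output.

**Lemma 4.** *There are constants $c_0\le1\le C_0$ with the following property. Let $v,K\ge1$. Suppose that for every $v'\in[1,v]$ some layered network has size at most $K(v')^\theta$, output variance at most $b$, and $\mathbb P(V\ge v')\ge p$. Then copies of these networks can be joined by new nodes of variance at most $C_0b$ into a layered network of size at most $C_0Kv^\theta$ with*
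$$\operatorname{Var}(x_o)\le C_0v,\qquad\mathbb P(V\ge c_0v)\ge q/2.\tag{10}$$

*Proof:* Fix $\lambda>1$ and $\delta\in(0,1)$ with $(\lambda+\delta)\sqrt{1+\delta^2}\le G$, and an integer $\ell$ with $(1-pq)^\ell\le1/3$. Let $L$ be the least positive integer with $\lambda^{2L}\ge v$. For $1\le j\le L$, put $v_j=\max\{1,v\lambda^{-j}\}$, so that $v_j\le v\lambda^{1-j}$.

*Construction.* For each $j$, take $j\ell$ disjoint copies of the network for $v'=v_j$, with outputs $\xi_{j,1},\dots,\xi_{j,j\ell}$ placed at depth $j+1$. At depth $j$, add nodes $\phi_{j,1},\dots,\phi_{j,j\ell}$ and $z_j$. Add an output $z_0$. A bar denotes the sum over the second index divided by $\sqrt{j\ell}$. The new equations are
$$\begin{aligned}\phi_{j,i}&=\delta\,\xi_{j,i}+w_{j,i},\\ z_j&=\lambda\,(z_{j+1}-\delta\bar\phi_{j+1})+\delta^2\bar\xi_j+w'_j,\end{aligned}$$
where $w_{j,i}$ and $w'_j$ are the innovations. The first term of $z_j$ is absent for $j=L$, and the second for $j=0$.

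*Gain and size.* The new rows use no column used by the old rows. They form the sum of two matrices, of norms $\lambda\sqrt{1+\delta^2}$ and $\delta\sqrt{1+\delta^2}$, so the gain is at most $G$. The size is at most
$$1+\sum_j\big(1+j\ell+j\ell Kv_j^\theta\big)\le1+3\ell Kv^\theta\sum_{j\ge1}j\lambda^{(1-j)\theta}\le CKv^\theta .$$

*Variances.* Put $\zeta_j=z_j-\delta\bar\phi_j$, $\zeta_0=z_0$ and $\zeta_{L+1}=0$. The pads cancel, leaving
$$\zeta_j=\lambda\zeta_{j+1}+w'_j-\delta\bar w_j,\qquad\bar w_0\triangleq0.$$
So every $\zeta_j$, including the output, has variance at most $2\sum_{i=0}^L\lambda^{2i}\le Cv$. The variables $\phi_{j,i}$ and $\bar\phi_j$ have variance at most $b+1$. Also $v\le b$, because conditioning does not increase a Gaussian variance. Hence all new nodes have variance at most $Cb$.

*Uncertainty.* Consider the event that $z_0$ is missing and that, for each $j$, there is an index $i_j$ such that $\phi_{j,i_j}$ is missing and the corresponding copy has $V\ge v_j$. Its probability is at least $q(1-\sum_{j\ge1}3^{-j})=q/2$. On this event, define
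$$h(z_0)=1,\qquad h(\phi_{j,i_j})=-\frac{\sqrt{j\ell}}{\delta\lambda^j},\qquad h(\xi_{j,i_j})=-\frac{\sqrt{j\ell}}{\delta^2\lambda^j}.$$
Inside each selected copy, use a hidden vector of least energy with this output. Set all other entries to zero, including $h(z_j)$ for $j\ge1$. Then $h$ is hidden.

At this vector, $\delta\bar\phi_j=\delta^2\bar\xi_j=-\lambda^{-j}$. Thus $(I-A)h$ vanishes at every new node except $z_L$, where it equals $\lambda^{-L}$. The energy is at most
$$\lambda^{-2L}+\sum_{j=1}^L\frac{j\ell}{\delta^4\lambda^{2j}v_j}\le\frac1v\Big(1+\frac{\ell}{\delta^4}\sum_{j\ge1}j\lambda^{-j}\Big),$$
which proves (10). ∎

### D. Alternating the two constructions

Call a layered network a *source of level $v$* if it satisfies (10) and all its variances are at most $B$. With constant probability, a constant fraction of the output variance of a source survives conditioning.

**Lemma 5.** *There are constants $c_1\le1\le C_1$ such that, for $B\ge1$, every integer $i\ge0$ and $1\le v\le\max\{1,c_1B^{1-s^i}\}$, there is a source of level $v$ and size at most $C_1^iv^\theta$.*

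*Proof:* A single node is a source of level 1. This covers $v=1$, and hence $i=0$. Assume the claim for $i$, put $\bar v=\max\{1,c_1B^{1-s^i}\}$, and let $1<v\le c_1B^{1-s^{i+1}}$.

For $v'\in[1,v]$, take a source of level $v''=\min\{v',\bar v\}$. Apply Lemma 3 with the least $k\ge1$ such that $qc_0\Gamma^kv''/4\ge v'$. Then $\Gamma^k\le Cv'/v''$, and the resulting network has $\mathbb P(V\ge v')\ge p$. By (2), its size is at most
$$C\,\Gamma^{k\theta}C_1^i(v'')^\theta\le CC_1^i(v')^\theta .$$
Its new nodes have variance at most $CG^{2k}v''\le C\big(v'/(v'')^s\big)^{1/(1-s)}$. This is at most $Cc_1B$, because
$$\frac{v'}{(v'')^s}=\max\Big\{(v')^{1-s},\frac{v'}{\bar v^{\,s}}\Big\}\le(c_1B)^{1-s}.$$

Lemma 4 now gives a network satisfying (10), with size at most $C_0CC_1^iv^\theta$ and new variances at most $C_0Cc_1B$. The constant $C\ge1$ does not depend on $i$, $c_1$ or $C_1$. Taking $C_1\ge C_0C$ and any $c_1\le1/(C_0C)$ completes the induction. ∎

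## V. Performance Analysis

We first show that ignorance of the topology does not affect the growth rate. The main theorem and its consequence for reconstruction follow. Rule (3) is examined last.

**Lemma 6.** *Under H1–H3, for any $q\in(0,1)$, there is an online predictor that does not know the coefficients and satisfies*
$$\sum_{t=1}^T\mathbb E(\check y_n[t]-\mu_n[t])^2=o(T),$$
*uniformly over the nodes and the models, for fixed $N$ and $B$.*

*Proof:* See Appendix B, which uses the standard mixture argument of [15].

**Theorem 1.** *Let $qG^2>1$. There are constants $B_0,\kappa,c,C>0$ such that, whenever $B_0\le B\le G^N$,*
$$c\min\Big\{B,\frac{(NB)^{1-s}}{(\log B)^\kappa}\Big\}\le r_{\max}(N,B)\le C\min\{B,(NB)^{1-s}\},\tag{11}$$
$$c\,\frac{B^{1-s}}{\log B}\le r_{\rm avg}(N,B)\le CB^{1-s}.\tag{12}$$
*If also $(NB)^{1-s}\le B^{1-\eta}$ for some $\eta>0$, the logarithm in (11) can be removed, with $c$ depending on $\eta$ as well.*

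*Proof:* By orthogonality, the regret of a predictor is that of $\mu$ plus $\sum_t\mathbb E(\check y_n[t]-\mu_n[t])^2$. The upper bounds thus follow from Lemmas 2 and 6.

For the lower bounds, reveal the coefficients and the observation noise to the algorithm, which can only help it. Fix $i\ge0$ and let
$$v=\max\Big\{1,\ \min\big\{(N/(2C_1^i))^{1/\theta},\ c_1B^{1-s^i}\big\}\Big\}.$$
Taking $B_0\ge G^2$ ensures $N\ge2$, so Lemma 5 gives a source of level $v$ with at most $N/2$ nodes.

Attach to its output a directed path of $k$ new nodes, with all weights equal to $G$. Their variances are at most $C_2G^{2k}v$, where $C_2=C_0G^2/(G^2-1)$. Choose the largest $k$ with $C_2G^{2k}v\le B$. Then $k\ge1$ if $c_1$ is small and $B_0$ is large, and $k\le N/2$ because $B\le G^N$. Add isolated nodes to reach size $N$. This model satisfies H1–H3.

Let $n$ be the end of the path, and let $t\ge N$. With probability at least $q^{k+1}/2$, the source has $V\ge c_0v$ and all $k$ new nodes are missing. The hidden vector of the source then extends along the path with no additional energy. By (4), both $y_n[t]$ and $a_n^\top y[t-1]$ have conditional variance at least $c_0G^{2k}v$ given the entire record. Since $G^{2k}\ge cB/v$, every estimator of either quantity has MSE at least
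$$c\,\Gamma^kv\ \ge\ c\,v^sB^{1-s}\ \ge\ c\min\big\{C_1^{-i}(NB)^{1-s},\ B^{1-s^{i+1}}\big\}.\tag{13}$$
The constants in (13) do not depend on $i$.

For $i=\lceil\log\log B/\log(1/s)\rceil$, we have $B^{s^{i+1}}\le e$ and $C_1^i\le C(\log B)^\kappa$ for a constant $\kappa$. This gives (11). If $(NB)^{1-s}\le B^{1-\eta}$, choose instead the least $i$ with $s^{i+1}\le\eta$.

For (12), let the source be a single node and $v=1$. The resulting path has $k+1\le C\log B$ nodes, and its end has MSE at least $cB^{1-s}$. Use $\lfloor N/(k+1)\rfloor\ge N/(2k+2)$ disjoint copies. ∎

For example, with $G=2$ and half of the entries missing, the worst node has rate $\min\{B,\sqrt{NB}\}$ and the network average is $\sqrt B$, up to the stated logarithms. In a sufficiently large network, there can be a node at which no algorithm beats the prediction zero by more than a constant factor.

**Corollary 1.** *Under the hypotheses of Theorem 1, there are static acyclic models satisfying H1–H3, with out-degree at most two, on which the lower bounds in (11) and (12) hold respectively for*
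$$\max_n\mathbb E(\hat y_n[t]-y_n[t])^2\qquad\text{and}\qquad N^{-1}\,\mathbb E\|\hat y[t]-y[t]\|^2 .$$
*They hold at every $t\ge N$ and for every reconstruction $\hat y$, even one that knows the coefficients and all past and future observations. With known coefficients, the Kalman filter satisfies the corresponding upper bounds on every model obeying H1 and H2.*

*Proof:* The lower bounds were established in the proof of Theorem 1. The upper bounds follow from Lemma 2, since filtering is at least as accurate as prediction. ∎

Thus, if A4 of [1] is read in mean square, the best worst-case value of $B_{\boldsymbol g}^2$ with known coefficients lies between $cNB^{1-s}/\log B$ and $CNB^{1-s}$. Smoothing cannot improve these exponents.

**Theorem 2.** *Consider rule (3), which uses the true coefficients.*

*(a) If $\Gamma<1$ and $\nu=\infty$, then under H1,*
$$R^{(n)}[T]\le T\,\frac{G^2(q+\rho\sigma^2)}{1-\Gamma}.$$
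*For $\sigma=0$ this is optimal, in that $\sup_{N,B}r_{\max}(N,B)=\Gamma/(1-\Gamma)$.*

*(b) If $\Gamma>1$ and $\nu_0>0$, there is a static nilpotent model with $\|A\|=G$ on which, for every $\nu\in[\nu_0,\infty]$, the reconstruction MSE at every node grows at least exponentially in $t$.*

*Proof:* Let $d_n=1-U_n[t]$. These variables are exchangeable and independent of the past. Put $a=\mathbb E\,d_1d_2\ge0$ and $b=\mathbb E\,d_1^2\ge q$. The second-moment matrix $X_t$ of $y[t]-\hat y[t]$ satisfies $X_0=0$ and
$$X_t=aY_t+(b-a)\mathrm{Diag}(Y_t)+\sigma^2\,\mathbb E(1-d_1)^2\,I,\qquad Y_t=A^{(t)}X_{t-1}A^{(t)\top}+I.\tag{14}$$

(a) Here $a=q^2$ and $b=q$, so $\|X_t\|\le\Gamma\|X_{t-1}\|+q+\rho\sigma^2$. The regret at time $t$ is at most $G^2\|X_{t-1}\|$, which gives the bound.

Let $\sigma=0$. The Kalman predictor is no worse than (3), so Lemma 6 gives $r_{\max}\le\Gamma/(1-\Gamma)$. Conversely, take a path with $k$ edges of weight $G$. The innovation at depth $j$ reaches the output with weight $G^j$. It affects no earlier observation if the nodes at depths $1,\dots,j$ are missing, which has probability $q^j$. The regret rate is therefore at least $\sum_{j=1}^k\Gamma^j$. Now let $k\to\infty$.

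(b) Let $N\ge2$ be a power of two, and let $H$ be an orthogonal Hadamard matrix, with entries $\pm N^{-1/2}$. Let $Z$ be the shift with $Ze_j=e_{j+1}$ and $Ze_N=0$. Take $A=G\,HZH^\top$.

For any vector $x$, the matrix $H\,\mathrm{diag}(x)H^\top$ has constant diagonal $\mathbf 1^\top x/N$. Hence (14) gives $X_t=H\,\mathrm{diag}(x_t)H^\top$ with $x_t\ge0$. Put $\alpha=G^2a$, $\beta=G^2(b-a)$ and $\chi_t=\mathbf 1^\top Zx_t/N$. Every node has MSE at least $\chi_t$, and entrywise
$$x_t\ge\alpha Zx_{t-1}+(\beta\chi_{t-1}+q)\mathbf 1 .$$
So $\chi_t\ge q/2$ for $t\ge1$. Unrolling the recursion gives, for $t\ge N$,
$$\chi_t\ge\Lambda\min_{1\le j<N}\chi_{t-j},\qquad\Lambda\triangleq\beta\sum_{j=1}^{N-1}\alpha^{j-1}\Big(1-\frac jN\Big).$$
Consequently $\chi_t\ge(q/2)\Lambda^{\lfloor(t-1)/(N-1)\rfloor}$. It remains to choose $N$ so that $\Lambda>1$ for all $\nu\ge\nu_0$. We have
$$\alpha+\beta\ge\Gamma,\qquad\beta=\frac{G^2}2\,\mathbb E(d_1-d_2)^2\ge G^2q\rho\Big(\frac{\nu_0}{N+\nu_0}\Big)^2 .$$

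If $\alpha\ge\sqrt\Gamma$, then $\Lambda\ge\beta\,\Gamma^{(N-2)/2}/N$, which exceeds 1 for large $N$, uniformly in $\nu$. Otherwise,
$$\Lambda\ge f_N(\alpha)\triangleq(\Gamma-\alpha)\sum_{j=1}^{N-1}\alpha^{j-1}(1-j/N).$$
On $[0,\sqrt\Gamma]$, the continuous functions $f_N$ increase with $N$. Their limit is $(\Gamma-\alpha)/(1-\alpha)>1$ for $\alpha<1$, and infinity otherwise. By compactness, $f_N>1$ on the whole interval for large $N$. ∎

**Remark 3.** Part (b) uses only second moments. It therefore also holds for independent symmetric $\pm1$ innovations and $\sigma=0$, where the data are uniformly bounded because $A^N=0$. So the boundedness of the reconstructions in assumption A1 of [1] does not follow from bounded data and exact identification. The statement concerns coefficients held at their true values, and makes no claim about the adaptive coefficient update.

## VI. Conclusions

For first-order Gaussian VAR models with bounded gain and power, the missing probability $1/G^2$ separates two regimes. Below it, node-wise reconstruction with the true coefficients has an error bounded independently of the network size and the signal power. Above it, that rule can diverge, and for large $B\le G^N$ the minimax prediction regret at the worst node grows at rate $\min\{B,(NB)^{1-s}\}$, up to the factors in Theorem 1. Neither knowledge of the topology nor delayed reconstruction changes these exponents.

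The lower bounds apply to any class of higher-order models that contains the first-order ones, whereas the upper bounds have been proved for order one only. The critical case $qG^2=1$, the remaining logarithmic factors, and a computationally efficient replacement for the predictor of Lemma 6 are not settled here.

## Appendix A: Proof of Lemma 1

*Step 1: a matrix inequality.* For $\Pi,Q\succ0$ of any common size, and $K=(\Pi^{-1}+Q)^{-1}$, we claim that
$$\sum_i\Big[\log\frac{\Pi_{ii}}{K_{ii}}+Q_{ii}K_{ii}\Big]\ \ge\ \mathcal I(Q,\Pi)+\operatorname{tr}(QK).\tag{15}$$
For a positive diagonal $D$, both sides are unchanged when $(\Pi,K,Q)$ is replaced by $(D\Pi D,DKD,D^{-1}QD^{-1})$. We may therefore assume $K_{ii}=1$ for all $i$.

Put $R=\Pi-K\succ0$, and let $\tau_j>0$ be the eigenvalues of $Q\Pi$. Since $K=\Pi(I+Q\Pi)^{-1}$, the eigenvalues of $QK$ are $\tau_j/(1+\tau_j)$, and those of $QR$ are $\tau_j^2/(1+\tau_j)$. Let $x_j$ be the eigenvalues of $R$, with both lists in decreasing order. Hadamard's determinant inequality gives
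$$\sum_i\log\Pi_{ii}=\sum_i\log(1+R_{ii})\ge\sum_j\log(1+x_j).$$
The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Hence
$$\operatorname{tr}Q=\operatorname{tr}\big(R^{-1}\cdot R^{1/2}QR^{1/2}\big)\ge\sum_j\frac{\tau_j^2}{(1+\tau_j)x_j}.$$
For $\tau>0$, the function $x\mapsto\log(1+x)+\frac{\tau^2}{(1+\tau)x}$ has derivative $x^{-2}\big[\frac{x^2}{1+x}-\frac{\tau^2}{1+\tau}\big]$. Its minimum over $x>0$ is thus at $x=\tau$, with value $\log(1+\tau)+\frac\tau{1+\tau}$. Summing over $j$ proves (15).

*Step 2: interpolation.* By continuity, it suffices to prove (6) for $Q\succ0$. With $J=\Sigma^{-1}$, write
$$F(Q,\mathcal S)\triangleq\mathcal I(Q,\Sigma^{\mathcal S})=\log\det(J+Q)_{\mathcal S\mathcal S}-\log\det J_{\mathcal S\mathcal S}.$$
For $a\in[q,1]$, let $\mathbb E_a$ refer to missing probability $a$, and define
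$$Q_a=\frac qa\,Q+\Big(1-\frac qa\Big)\mathrm{Diag}(Q),\qquad\varphi(a)=\frac qa\,\mathbb E_aF(Q_a,\mathcal S).$$
Inequality (6) states that $\varphi(q)\le\varphi(1)$.

Put $\Pi=(J_{\mathcal S\mathcal S})^{-1}$ and $K=((J+Q_a)_{\mathcal S\mathcal S})^{-1}$. By Cramer's rule, for $i\in\mathcal S$,
$$F(Q_a,\mathcal S)-F(Q_a,\mathcal S\setminus\{i\})=\log(\Pi_{ii}/K_{ii}).$$
For any fixed set function $f$, differentiating the product measure gives
$$\frac{d}{da}\mathbb E_af(\mathcal S)=\frac1a\,\mathbb E_a\sum_{i\in\mathcal S}\big[f(\mathcal S)-f(\mathcal S\setminus\{i\})\big].$$
Also, $dQ_a/da=(\mathrm{Diag}(Q_a)-Q_a)/a$. Together these yield
$$\varphi'(a)=\frac q{a^2}\,\mathbb E_a\Big\{\sum_{i\in\mathcal S}\Big[\log\frac{\Pi_{ii}}{K_{ii}}+(Q_a)_{ii}K_{ii}\Big]-F(Q_a,\mathcal S)-\operatorname{tr}\big((Q_a)_{\mathcal S\mathcal S}K\big)\Big\}.$$
The expression in braces is zero for empty $\mathcal S$, and is otherwise nonnegative by (15). This proves (6).

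*Step 3: proof of (7).* Let $\mathcal O$ be the complement of $\mathcal S$, and let $V_n$ be the variance of $x_n$ given the entries in $\mathcal O\setminus\{n\}$. Then $V_n$ is independent of whether $n\in\mathcal S$, and the left side of (7) equals $q\sum_n\mathbb E\log(1+zV_n)$.

Let $\xi=\sqrt z\,x+w$, with independent $w\sim\mathcal N(0,I)$. For each fixed $\mathcal O$,
$$\det(I+z\Sigma)\ge\det(I+z\Sigma_{\mathcal O\mathcal O})=\prod_{n\in\mathcal O}\operatorname{Var}(\xi_n\mid\xi_j:\ j\in\mathcal O,\ j<n)\ge\prod_{n\in\mathcal O}(1+zV_n).$$
Taking logarithms and expectations gives $\mathcal I(zI,\Sigma)\ge\rho\sum_n\mathbb E\log(1+zV_n)$, which proves (7). ∎

## Appendix B: Proof of Lemma 6

Fix $\delta>0$ and a finite $\delta$-net $\mathcal N_\delta$ of $\{A:\|A\|\le G\}$ in spectral norm. Given an admissible coefficient sequence, start a new segment whenever the current matrix is farther than $\delta$ from the first matrix of the current segment. By H3, there are at most $k=1+\lfloor W[T]/\delta\rfloor$ segments. So the sequence is uniformly within $2\delta$ of a member $(\bar A^{(t)})$ of the set $\mathcal H$ of $\mathcal N_\delta$-valued sequences with at most $k$ constant pieces. For fixed $\delta$ and large $T$,
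$$\log|\mathcal H|\le k\log(eT|\mathcal N_\delta|/k)=o(T).$$

Let $\mathbb P$ be the true law of the observed record, and let $\bar{\mathbb P}$ be the uniform mixture of the laws indexed by $\mathcal H$. Bound the mixture below by one component, and apply data processing to the complete signal. The Kullback–Leibler divergence then satisfies
$$D(\mathbb P\|\bar{\mathbb P})\le\log|\mathcal H|+\frac12\sum_t\mathbb E\|(A^{(t)}-\bar A^{(t)})y[t-1]\|^2\le\log|\mathcal H|+2\delta^2NBT .$$
Letting $\delta$ tend to zero slowly with $T$ gives a bound $\Delta_T=o(T)$, with $\Delta_T>0$, that is uniform over the class.

Let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$, and define the predictor
$$\check y_n[t]=\rho^{-1}\,\mathbb E_{\bar{\mathbb P}}\big[\,[\tilde y_n[t]]_\tau\ \big|\ \mathcal F_{t-1}\big].$$
Under $\mathbb P$, the same expression equals $f_t\triangleq\mathbb E\big[[y_n[t]+\epsilon_n[t]]_\tau\mid\mathcal F_{t-1}\big]$. Pinsker's inequality and the chain rule for divergence give
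$$\sum_t\mathbb E(\check y_n[t]-f_t)^2\le2\tau^2\Delta_T/\rho^2.$$
Jensen's inequality and the Gaussian fourth moment give $\mathbb E(f_t-\mu_n[t])^2\le3(B+\sigma^2)^2/\tau^2$. Therefore
$$\sum_t\mathbb E(\check y_n[t]-\mu_n[t])^2\le\frac{4\tau^2\Delta_T}{\rho^2}+\frac{6T(B+\sigma^2)^2}{\tau^2}.$$
For fixed $N$ and $B$, the choice $\tau^4=T/\Delta_T$ makes this $O(\sqrt{T\Delta_T})=o(T)$. ∎
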